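# Bose–Einstein Statistics and the Collapse of Prototypes for the Penalized Frame Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

The Penalized Frame Potential selects $m$ cluster prototypes for $N$ data vectors on the unit sphere of $\mathbb R^d$. We ask where its global minimizers put the prototypes when the data are random. We assume that $d$ is fixed, that the data are independent with a common density bounded above and away from zero, that $m=\lfloor\kappa N\rfloor$ for some $\kappa>0$, and that the regularization parameter is at least a fixed negative power of $N$.

As $N\to\infty$, the prototypes occupy the Dirichlet cells of the data like the particles of an ideal Bose gas. The mean occupation of a cell at $y$ is
$$\frac1{\exp(y^TBy)-1},$$
where the matrix $B$ solves a convex problem that does not involve the regularization parameter. The same problem gives the exponential rate at which the minimal value tends to zero.

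The gas can condense, and then a positive fraction of all prototypes coincide exactly. This never happens for $d\le3$. For $d\ge4$ and every $\kappa>0$, the condensed fraction takes precisely the values in $[0,1-3/d)$ as the density varies. For axially symmetric densities we determine the threshold in $\kappa$.

# Chapter 1. Introduction

Springer, Ickstadt and Stöckler ([Spri 11]) proposed to cluster short time series by normalizing them to vectors $Y=\{y_1,\dots,y_N\}\subset\mathcal S^{d-1}$ and choosing prototypes $\Theta=\{\theta_1,\dots,\theta_m\}\subset\mathcal S^{d-1}$ that minimize
$$\mathrm F_\alpha(\Theta,Y)=\mathrm{TFP}(\Theta)-\frac{m^2}d+\alpha\sum_{\ell=1}^m\min_{1\le j\le N}\|\theta_\ell-y_j\|^2 .\tag{1.1}$$
Here $\mathrm{TFP}(\Theta)=\sum_{k,\ell}\langle\theta_k,\theta_\ell\rangle^2$ is the Total Frame Potential of Benedetto and Fickus ([Bene 03]). Up to an additive constant, (1.1) is the objective of problem (P1) in Springer's dissertation ([Spri 13]). The other normalizations used there amount to rescaling $\alpha$.

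The dissertation treats fixed data. It describes the limit $\alpha\to\infty$ (Theorem 4.1 there) and shows that every prototype lies in the interior of a Dirichlet cell of the data (Theorem 4.8 there). Its Section 3.3 observes that the penalty alone would allow all prototypes to merge, and that the frame potential rules this out. This leaves a basic question about the method:

*For a random sample, how are the prototypes distributed over the Dirichlet cells, and can a positive fraction of them still collapse?*

We answer it for global minimizers when $m$ is proportional to $N$. Our main result, Theorem 2.3, identifies the distribution as that of an ideal Bose gas. The frame potential prevents a total collapse, but in dimension $d\ge4$ it allows a partial one. For instance, take normalized Gaussian data in $\mathbb R^4$ with variances $1,1,1,\tau^2$, where $\tau^2<1/3$. Above a critical ratio $m/N$, a positive fraction of the prototypes collapses to at most four points. These points approach the axis along which the data are *least* frequent.

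The closest earlier work falls into three groups.

- **Random frames.** Independent uniform unit vectors are approximately tight ([Goya 98]; see [Ehle 12] and [Ball 26] for later developments), and [Chen 15] studies when they can be made tight by real weights. In our problem the weights are in effect integers, selected by an optimization.
- **Random subset sums.** Exponentially small optimal errors are known in number partitioning, subset sum and vector balancing ([Karm 86], [Luek 98], [Cost 09], [Turn 20], [Becc 22]). We use the moment method of that literature, as well as the idea that the costs of different configurations are nearly independent ([Mert 00]). Those problems have coefficients in $\{0,1\}$ or $\{\pm1\}$, so condensation cannot occur. Here the coefficients are unbounded, and locating the condensate requires counting solutions far more accurately than to exponential order.
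- **Maximum entropy and condensation.** Counting integer points by independent geometric variables is due to Barvinok and Hartigan ([Barv 10]); see [Alts 26] for maximum entropy counting in random integer programs. Condensation is well understood for the Bose gas and for random allocations ([Chat 14], [Jans 12]), and a related transition occurs for contingency tables ([Ditt 20]). In those models the configuration is sampled from a Gibbs or uniform law. Ours is an exact minimizer, and the main task is to show that it behaves like such a sample.

We are not aware of an earlier limit theorem for the minimizers of (1.1) with random data.

Chapter 2 states the limit theorem and decides when collapse occurs. Chapter 3 constructs a Bose gas on a random sample and estimates how many configurations it has. Chapter 4 transfers its properties to the minimizers, and Chapter 5 lists the cases that remain open.

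# Chapter 2. The Limit Distribution of the Prototypes

Let $\mathrm{Sym}$ be the space of real symmetric $d\times d$ matrices with the Frobenius inner product and norm. Its traceless part $\mathrm{Sym}_0$ has dimension
$$p=\frac{d(d+1)}2-1 .$$
We write $A[y]=y^TAy$ and denote the uniform probability measure on $\mathcal S^{d-1}$ by $\sigma$. The following assumptions hold throughout.

**(A)** The numbers $d\ge2$, $\kappa>0$ and $a\ge0$ are fixed. The data are independent with law $\mu=f\sigma$, where $f$ is measurable and bounded between two positive constants. Moreover, $m=\lfloor\kappa N\rfloor$ and $\alpha=\alpha_N\ge N^{-a}$.

Positive constants $c,C$ do not depend on $N$ and may change from line to line. We take $N$ large, and "w.h.p." means with probability tending to one.

## 2.1 A Variational Problem

For $t>0$ put
$$\psi(t)=-\log(1-e^{-t}),\qquad\beta(t)=-\psi'(t)=\frac1{e^t-1},$$
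and let $\psi(0)=\beta(0)=\infty$. The function $\psi$ is positive and strictly convex. Also $\beta(t)\le1/t\le\beta(t)+1$ and $|\beta'(t)|\le t^{-2}$. For $A\succeq0$ define
$$H(A)=\frac\kappa d\operatorname{tr}A+\int\psi(A[y])\,d\mu(y).$$

**Lemma 2.1.** *The function $H$ has a unique minimizer $B\succeq0$, and $s=H(B)>0$. The minimizer is characterized by the integrability of $\beta(B[\cdot])$ together with*
$$\Gamma:=\frac\kappa dI-\int\beta(B[y])\,yy^T\,d\mu(y)\succeq0,\qquad\Gamma B=0 .\tag{2.1}$$
*Either $B\succ0$, or $B$ is singular with $\operatorname{rank}B\ge3$.*

*Proof.* The function $H$ is positive, coercive, lower semicontinuous by Fatou's lemma, and strictly convex on its domain. Hence $B$ exists and is unique. Since $H(0)=\infty$, we have $B\ne0$.

For $X\succeq0$, the right derivative of $H(B+tX)$ at $t=0$ is nonnegative. By monotone convergence this means
$$\int X[y]\,\beta(B[y])\,d\mu\le\frac\kappa d\operatorname{tr}X .$$
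This gives integrability and $\Gamma\succeq0$. Differentiating $H(tB)$ at $t=1$ gives $\langle\Gamma,B\rangle=0$, hence $\Gamma B=0$. Conversely, (2.1) and convexity imply $H(A)\ge H(B)+\langle\Gamma,A-B\rangle\ge H(B)$ for all $A\succeq0$.

Finally, $1/B[y]$ is not integrable on the sphere if $B$ is singular of rank at most two. □

## 2.2 Occupation of the Dirichlet Cells

**Definition 2.2.** The *occupation number* $n_j$ of a family $\Theta$ is the number of indices $\ell$ for which $y_j$ is the data vector closest to $\theta_\ell$. Ties are broken by the smallest index.

For minimizers there are no ties, by Theorem 4.8 of [Spri 13]. Thus $n_j$ counts the prototypes in the Dirichlet cell of $y_j$.

**Theorem 2.3.** *Assume (A) and put $q(y)=e^{-B[y]}$. Let $g$ be a continuous function on $\mathcal S^{d-1}$. The following limits hold in probability as $N\to\infty$, uniformly over all global minimizers $\Theta$ of (1.1).*

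*(i) The minimal value satisfies*
$$\frac1N\log\min\mathrm F_\alpha\to-\frac{2s}p .$$

*(ii) For every integer $k\ge0$,*
$$\frac1N\sum_{j:\,n_j=k}g(y_j)\to\int g\,(1-q)\,q^k\,d\mu .$$

*(iii) Let $K=d$ if $\operatorname{rank}B=d-1$, and $K=d^2(d+1)$ otherwise. If $J$ consists of the indices of the $K$ largest occupation numbers, then*
$$\frac1N\sum_{j\notin J}n_j\,g(y_j)\to\int\frac{g(y)}{e^{B[y]}-1}\,d\mu(y),\qquad\frac1N\sum_{j\in J}n_j\,y_jy_j^T\to\Gamma .$$

*(iv) W.h.p., every prototype is within $e^{-cN}$ of its data vector, and any two prototypes in the same Dirichlet cell are equal.*

The proof occupies Chapters 3 and 4. We first draw the consequences.

**Corollary 2.4.** *Assume (A). For global minimizers the following holds in probability.*

*(i) The number of distinct prototypes, divided by $N$, tends to $\int q\,d\mu$. This limit is at most $\kappa/(1+\kappa)$.*

*(ii) If $\Gamma=0$, the largest multiplicity of a prototype is $o(N)$. If $\Gamma\ne0$, at most $K$ points carry a fraction $\operatorname{tr}\Gamma/\kappa+o(1)$ of all prototypes.*

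*Proof.* The limit in (i) follows from parts (ii) and (iv) of the theorem with $k=0$ and $g=1$. For the bound, write $q=\beta/(1+\beta)$ with $\beta=\beta(B[y])$, and use Jensen's inequality and $\int\beta\,d\mu\le\kappa$. For (ii), take the trace in part (iii) and apply part (iv). □

## 2.3 Collapse

In view of Corollary 2.4, we say that *the prototypes collapse* if $\Gamma\ne0$. We call $\operatorname{tr}\Gamma/\kappa$ the *condensed fraction*. By (2.1), the range of $\Gamma$ lies in $\ker B$.

**Theorem 2.5.** *For $d\le3$ the prototypes never collapse. For $d\ge4$ and any $\kappa>0$, a matrix $\Gamma$ arises in (2.1) from some density as in (A) if and only if*
$$0\preceq\Gamma\prec\frac\kappa dI\quad\text{and}\quad\operatorname{rank}\Gamma\le d-3 .$$
*The density can be chosen smooth. In particular, the possible condensed fractions are exactly the numbers in $[0,1-3/d)$.*

*Proof.* If $\Gamma\ne0$, then $B$ is singular. By Lemma 2.1, $3\le\operatorname{rank}B\le d-\operatorname{rank}\Gamma$. The integral in (2.1) is positive definite, so $\Gamma\prec\frac\kappa dI$. This proves the first assertion and the necessity of the conditions.

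Conversely, let $\Gamma$ satisfy the conditions. Put $M=\frac\kappa dI-\Gamma\succ0$, and let $\Pi$ be the orthogonal projection onto $\ker\Gamma$. Since $\operatorname{rank}\Pi\ge3$, the measure $d\nu=d\sigma/\Pi[y]$ is finite. The function
$$A\mapsto\int e^{A[y]}\,d\nu-\langle A,M\rangle$$
is coercive on $\mathrm{Sym}$. Indeed, for a small fixed $\delta>0$, the integral grows exponentially in $\|A\|$ where $\lambda_{\max}(A)\ge\delta\|A\|$, and elsewhere $-\langle A,M\rangle\ge c\|A\|$. At a minimizer $A$ we have $\int yy^Te^{A[y]}\,d\nu=M$.

For $b>0$ the function
$$f(y)=e^{A[y]}\,\frac{e^{b\Pi[y]}-1}{\Pi[y]}$$
is smooth and positive. Its integral increases continuously from $0$ to $\infty$ with $b$, so we can choose $b$ such that $f$ is a probability density. Then $B=b\Pi$ satisfies (2.1) with the prescribed $\Gamma$. □

**Theorem 2.6.** *Let $d\ge4$, and let the density in (A) depend only on $\langle y,v\rangle$ for some unit vector $v$. Put $u=1-\langle y,v\rangle^2$.*

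*If $\int u^{-1}d\mu\ge d/(d-1)$, the prototypes do not collapse for any $\kappa$. Otherwise the equation*
$$\int\frac{u-(d-1)/d}{e^{bu}-1}\,d\mu=0$$
*has a unique solution $b_c>0$, and the prototypes collapse if and only if*
$$\kappa>\kappa_c:=\frac d{d-1}\int\frac u{e^{b_cu}-1}\,d\mu .$$
*In that case $\ker B=\mathbb Rv$, and hence $K=d$.*

*Proof.* By uniqueness, $B$ and $\Gamma$ are linear combinations of $vv^T$ and $I-vv^T$. Collapse therefore forces $B=b(I-vv^T)$ with $b>0$. Put $u_0=(d-1)/d$ and
$$\kappa(b)=\frac1{u_0}\int u\,\beta(bu)\,d\mu,\qquad\chi(b)=\int(u-u_0)\,\beta(bu)\,d\mu .$$
By Lemma 2.1, collapse occurs if and only if $\kappa=\kappa(b)$ and $\chi(b)>0$ for some $b>0$. In that case $\Gamma=u_0^{-1}\chi(b)\,vv^T$. The function $\kappa(\cdot)$ is a decreasing bijection of $(0,\infty)$.

For $b<b'$, both $\beta(bu)/\beta(b'u)$ and $u^{-1}/\beta(b'u)$ are strictly increasing in $u$. Comparing them with their values at $u_0$ shows that $\chi(b')\ge0$ implies
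$$\chi(b)>0\quad\text{and}\quad\chi_0:=\int\frac{u-u_0}u\,d\mu>0 .$$
Furthermore, $b\chi(b)\to\chi_0$ as $b\to0$ by dominated convergence. For large $b$ we have $\chi(b)<0$, because the weight $\beta(bu)$ concentrates near $u=0$.

Thus $\chi<0$ everywhere if $\chi_0\le0$. If $\chi_0>0$, then $\chi$ has one zero $b_c$ and is positive exactly on $(0,b_c)$. Finally, $\chi_0>0$ is equivalent to $\int u^{-1}d\mu<d/(d-1)$. □

**Example 2.7.** (1) For uniform data, $B=\log(1+1/\kappa)\,I$, $\Gamma=0$ and $s=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa$. The minimizers have $(1+o(1))\,m/(1+\kappa)$ distinct prototypes.

(2) Let $d\ge4$ and $y=x/\|x\|$, where $x$ is centered Gaussian with variance $\tau^2>0$ along $v$ and identity covariance on $v^\perp$. Then $u^{-1}=1+\tau^2\chi_1^2/\chi_{d-1}^2$ with independent chi-square variables, so $\int u^{-1}d\mu=1+\tau^2/(d-3)$. The prototypes collapse for large $\kappa$ if and only if
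$$\tau^2<\frac{d-3}{d-1}.$$
The condensate then approaches $\pm v$, where the data density is smallest. △

# Chapter 3. A Bose Gas on a Random Sample

In this chapter $z_1,\dots,z_N$ are independent with law $\mu$. They will later be a small perturbation of the data. We use the parameters
$$\gamma=\frac1{8d},\qquad h=N^{-1/\max\{3,d-1\}}\log N,\qquad L=\lceil N^\gamma\rceil,\qquad N'=N-L .$$
The last $L$ indices are reserved for a correction step in Section 4.1. For an integer vector $n$ we write
$$|n|=\sum_jn_j,\qquad E_z(n)=\sum_jn_j\Big(z_jz_j^T-\frac1dI\Big)\in\mathrm{Sym}_0 .$$

## 3.1 Energy Levels

**Lemma 3.1.** *If $A$ lies in a sufficiently small fixed neighborhood of $B$ and $A\succeq-\eta I$ with $\eta\ge0$, then*
$$\mu\{y:|A[y]|\le t\}\le Ct\sqrt{t+\eta}\qquad(t>0).$$

*Proof.* This is clear if $B\succ0$. Otherwise $A$ has three eigenvalues $\lambda_1,\lambda_2,\lambda_3\ge c$. It suffices to bound the volume of $\{x\in\mathbb R^d:\|x\|\le1,\ |A[x]|\le t\}$.

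Fix the coordinates $x_4,\dots,x_d$ in an eigenbasis. Then $\sum_{i\le3}\lambda_ix_i^2$ must lie in $[u-t,u+t]$ for some $u\le\eta$. The volume of this set is at most $C\big((u+t)_+^{3/2}-(u-t)_+^{3/2}\big)\le Ct\sqrt{t+\eta}$. □

The empirical counterpart of $NH$ is
$$\hat H(A)=\frac md\operatorname{tr}A+\sum_{j\le N'}\psi(A[z_j]).$$
It is defined on the open cone $U=\{A\in\mathrm{Sym}:A[z_j]>0\text{ for all }j\le N'\}$, which also contains indefinite matrices.

**Lemma 3.2.** *W.h.p., $\hat H$ has a unique minimizer $\hat B\in U$, and*
$$\hat B\succeq-Ch^2I,\qquad\|\hat B-B\|\le Ch,\qquad\hat B[z_j]\ge h^2\quad(j>N').$$
*The minimal value $\hat s=\hat H(\hat B)$ satisfies $\hat s/N\to s$ in probability.*

*Proof.* W.h.p., every point of the sphere is within $h$ of some $z_j$ with $j\le N'$. By the law of large numbers, w.h.p. also
$$\sum_{j\le N'}X[z_j]^2\ge cN\|X\|^2\qquad(X\in\mathrm{Sym}).\tag{3.1}$$
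Let $A\in U$. Evaluating $A$ at a point $z_j$ within $h$ of a lowest eigenvector gives $\lambda_{\min}(A)\ge-2h^2\|A\|$. Consequently $\operatorname{tr}A\ge\|A\|/2$.

Thus $\hat H$ is coercive and strictly convex, and it tends to infinity at the boundary of $U$. So $\hat B$ exists and is unique. From $\hat H(\hat B)\le\hat H(I)\le CN$ we get $\|\hat B\|\le C$, and therefore $\hat B\succeq-Ch^2I$.

Put $B'=B+h^2I$. Lemma 3.1 gives $\mu\{B[y]\le t\}\le Ct^{3/2}$. Summing over dyadic values of $B[y]$, we obtain
$$\int\big(\beta(B[y])-\beta(B'[y])\big)\,d\mu\le\int\frac{h^2\,d\mu}{B[y]\,B'[y]}\le Ch,\qquad\int\beta(B'[y])^2\,d\mu\le\frac Ch .$$
Hence $N^{-1}\nabla\hat H(B')$ has mean $\Gamma+O(h)$ and variance $O(1/(Nh))=o(h^2)$. W.h.p. it is within $Ch$ of $\Gamma$.

Let $\Delta=\|\hat B-B'\|$. By (3.1), the Hessian of $\hat H$ is at least $cN$ on the segment from $B'$ to $\hat B$. Since $\Gamma\succeq0$ and $\Gamma B=0$, we have $\langle\Gamma,\hat B-B'\rangle\ge-Ch^2$. It follows that
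$$0\ge\frac{\hat H(\hat B)-\hat H(B')}N\ge-Ch^2-Ch\Delta+c\Delta^2 .$$
Therefore $\Delta\le Ch$ and $\hat s=\hat H(B')+O(Nh^2)$. The inequality $0\le\psi(t)-\psi(t+h^2)\le h^2\beta(t)$ and the law of large numbers give $\hat H(B')/N\to s$.

Finally, $\hat B$ is independent of the reserved points. By Lemma 3.1, the conditional probability that one of them has $\hat B[z_j]<h^2$ is at most $CLh^3\to0$. □

We call $e_j=\hat B[z_j]>0$ the *energy* of the index $j$. Put $t_0=N^{4\gamma-1}$ and $J_0=\{j\le N:e_j\le t_0\}$.

**Lemma 3.3.** *W.h.p., $|J_0|\le K$, and for all $t=2^it_0\le1$ with $i\in\mathbb N_0$,*
$$\#\{j:e_j\le2t\}\le CNt\sqrt{t+h^2}+N^\gamma .\tag{3.2}$$

*Proof.* The set $\{A:\|A-B\|\le Ch,\ A\succeq-Ch^2I\}$ has a deterministic $1/N$-net with at most $N^{p+1}$ elements. If $A$ is the net point closest to $\hat B$, then $e_j\le2t$ implies $|A[z_j]|\le3t$.

For fixed $A$, the number of indices with $|A[z_j]|\le3t$ is binomial. By Lemma 3.1 its mean is $\lambda\le CNt\sqrt{t+h^2}$. It exceeds $2\lambda+N^\gamma$ with probability at most $e^{-N^\gamma}$. A union bound proves (3.2).

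If $B\succ0$, then $J_0$ is empty. Otherwise $d\ge4$, $t_0\le h^2$ and $h\le N^{-1/d}$. For $t=t_0$ we then have $\lambda\le CN^{-1/(2d)}$. The binomial variable exceeds $2d(p+1)$ with probability at most $\lambda^{2d(p+1)+1}=o(N^{-p-1})$. Hence $|J_0|\le2d(p+1)=d^2(d+1)$ w.h.p.

It remains to treat the case $\ker B=\mathbb Rv$ with $\|v\|=1$. Write $\pm z_j=\sqrt{1-\|x_j\|^2}\,v+x_j$ with $x_j\perp v$. Lemma 3.2 gives
$$e_j=\hat B[v]+2\langle\hat Bv,x_j\rangle+B[x_j]+O(h\|x_j\|^2),$$
where $\hat B[v]\ge-Ch^2$ and $\|\hat Bv\|\le Ch$. As $B$ is positive definite on $v^\perp$, every $j\in J_0$ satisfies $\|x_j\|\le Ch$.

Put $\xi_j=x_j/h$. For $j\in J_0$, the number $B[\xi_j]$ agrees with one common affine function of $\xi_j$ up to an error $O(h+t_0/h^2)=O(N^{-c})$. Consequently, any $d+1$ indices in $J_0$ satisfy
$$\det\big(1,\ \xi_j^T,\ B[\xi_j]\big)_j=O(N^{-c}).$$
This determinant is a fixed nonzero polynomial in the $d+1$ vectors $\xi_j\in v^\perp$. Within a fixed ball, the set on which it is $O(N^{-c})$ therefore has volume $O(N^{-c'})$ for some $c'>0$. On such a ball each $\xi_j$ has density at most $Ch^{d-1}=CN^{-1}\log^{d-1}N$. A union bound over the at most $N^{d+1}$ tuples shows that $|J_0|\le d$ w.h.p. □

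## 3.2 Counting Nearly Tight Configurations

Given $z$, let $Q$ be the law on $\mathbb N_0^N$ with independent geometric coordinates,
$$Q(n_j=k)=(1-q_j)\,q_j^k,\qquad q_j=e^{-e_j}.$$
The mean of $n_j$ is $\beta(e_j)$. Let $Q'$ be the marginal on the first $N'$ coordinates, and put
$$W(n)=\sum_jn_j\,z_jz_j^T-\frac mdI .$$
The equation $\nabla\hat H(\hat B)=0$ says that $W$ has mean zero under $Q'$. As in [Barv 10], multiplying the geometric probabilities gives
$$Q'(n)=e^{-\hat s-\langle\hat B,W(n)\rangle},\qquad Q(n)\ge N^{-L}e^{-\hat s-\langle\hat B,W(n)\rangle}\tag{3.3}$$
for $n\in\mathbb N_0^{N'}$ and $n\in\mathbb N_0^N$, respectively. The inequality uses $1-q_j\ge1/N$ for $j>N'$.

When the gas condenses, some variances under $Q'$ are of order $N^2$. We will separate a bounded part of each variable from a log-concave part and apply the following two results.

**Theorem 3.4** (Fradelizi, [Frad 97]). *A log-concave probability density $\varphi$ on $\mathbb R^k$ with mean zero satisfies $\sup\varphi\le e^k\varphi(0)$.*

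**Theorem 3.5** (Zaitsev, [Zait 87]). *Let $X$ be a finite sum of independent centered random vectors in $\mathbb R^k$, each of norm at most one. Let $X'$ be centered Gaussian with the same covariance. For all Borel sets $\mathcal A$ and all $\lambda>0$,*
$$\mathbb P(X'\in\mathcal A)\le\mathbb P(\operatorname{dist}(X,\mathcal A)\le\lambda)+Ce^{-c\lambda},$$
*where $c$ and $C$ depend only on $k$.*

**Lemma 3.6.** *Let $R=\log^3N$, and let $m'$ be an integer with $m-\log^5N\le m'\le m$. W.h.p. there is a set $\mathcal M\subset\mathbb N_0^{N'}$, determined by $z_1,\dots,z_{N'}$, such that*
$$|\mathcal M|\ge e^{\hat s-C\log^5N},\qquad|n|=m'\ \text{ and }\ \|E_z(n)\|\le CR\quad(n\in\mathcal M).$$

*Proof.* Under $Q'$ we may write $n_j=b_j+2\lfloor X_j\rfloor$ with all $b_j$ and $X_j$ independent. Here $b_j$ is Bernoulli with parameter $q_j/(1+q_j)\in[c,1/2]$, and $X_j$ is exponential with rate $2e_j$. Accordingly,
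$$W=W_1+2W_2-2W_3,$$
where $W_1,W_2,W_3$ are obtained by centering the sums of the matrices $z_jz_j^T$ with coefficients $b_j$, $X_j$ and $X_j-\lfloor X_j\rfloor$, respectively. The vector $W_1$ is independent of $(W_2,W_3)$.

By (3.1), the matrices $z_jz_j^T$ span $\mathrm{Sym}$. Hence $W_2$ has a log-concave density $\varphi$. Since $\mathbb EX_j\le\beta(e_j)+1$ and $\sum_{j\le N'}\beta(e_j)=m$, we have $\mathbb E\|W_2\|\le CN$.

Theorem 3.4 and log-concavity give $\varphi(tx)\ge e^{-p-1}\varphi(x)$ for $0\le t\le1$. Shrinking a ball of radius $CN$ and probability at least $1/2$ therefore yields
$$\mathbb P(\|W_2\|\le1)\ge cN^{-p-1}.$$
By Hoeffding's inequality, $\mathbb P(\|W_3\|>\sqrt N\log N)\le Ce^{-c\log^2N}$. Together these give
$$\mathbb P\big(\|2W_2-2W_3\|\le3\sqrt N\log N\big)\ge N^{-p-2}.$$

By (3.1), the covariance of $W_1$ lies between $cN$ and $N$ times the identity. The corresponding Gaussian law gives mass at least $e^{-C\log^2N}$ to every unit ball whose center has norm at most $4\sqrt N\log N$. Apply Theorem 3.5 with $\lambda=R-1$ and use independence. We obtain
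$$Q'(\|W-x\|\le R)\ge e^{-C\log^2N}\qquad\text{whenever }\|x\|\le\sqrt N .$$

Choose $x=-d^{-1}(m-m'+\sqrt d\,R)\,I$. By (3.3), at least $e^{\hat s-C\log^5N}$ vectors $n$ satisfy $\|W(n)-x\|\le R$. Taking the traceless part and the trace shows that they satisfy
$$\|E_z(n)\|\le R,\qquad m'-2\sqrt d\,R\le|n|\le m' .$$
Increase $n_1$ until $|n|=m'$. This map is at most $CR$-to-one and changes $E_z(n)$ by at most $CR$. Its image is the required set. □

# Chapter 4. From the Gas to the Minimizers

We now couple $z$ to the data. Partition the sphere into Borel sets of diameter at most $N^{-2}$ and $\sigma$-measure at least $cN^{-2(d-1)}$. The Dirichlet cells of a maximal separated set provide such a partition. Independently for each $j$, draw $z_j$ from $\mu$ conditioned on the part that contains $y_j$.

The pairs $(y_j,z_j)$ are independent, and each $z_j$ has law $\mu$. Given $z$, the $y_j$ are independent with densities at most $N^{2d}$. If $E_y(n)$ is defined like $E_z(n)$, then
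$$\|E_y(n)-E_z(n)\|\le1\qquad(n\in\mathbb N_0^N,\ |n|\le m).\tag{4.1}$$
Thus $z$ determines which configurations are roughly tight. The remaining randomness decides which of them is best.

**Lemma 4.1.** *Let $r=2p+1$.*

*(i) Let $x_1,\dots,x_r$ be independent unit vectors with $\sigma$-densities at most $\Lambda$, and let $c_1,\dots,c_r$ be nonzero integers. Then $\sum_jc_j(x_jx_j^T-I/d)$ has a density on $\mathrm{Sym}_0$ bounded by $C\Lambda^r$.*

*(ii) If $k$ is a fixed positive multiple of $d+1$, the law of $\sum_{j\le k}(y_jy_j^T-I/d)$ dominates a positive multiple of Lebesgue measure on some ball around $0$.*

*Proof.* (i) By domination we may assume that the $x_j$ are uniform. For $A\in\mathrm{Sym}_0$ let $\phi(A)=\int e^{iA[x]}\,d\sigma$. The extreme eigenvalues of $A$ differ by at least $\|A\|/\sqrt d$.

Average first over rotations in the plane of the corresponding eigenvectors. Let $\varrho$ be the length of the projection of $x$ onto this plane. The standard decay estimate for the Bessel function of order zero bounds the average by $C\varrho^{-1}\|A\|^{-1/2}$. Since $\varrho^{-1}$ is integrable, $|\phi(A)|\le C\|A\|^{-1/2}$. Therefore
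$$\int_{\mathrm{Sym}_0}\prod_j|\phi(c_jA)|\,dA\le\frac1r\sum_j\int|\phi(c_jA)|^r\,dA\le\int|\phi|^r\,dA<\infty,$$
and Fourier inversion proves the claim.

(ii) The map $(x_j)\mapsto\sum_{j\le d+1}(x_jx_j^T-I/d)$ vanishes at a regular simplex. A traceless matrix orthogonal to the range of its derivative there has every vertex as an eigenvector. No two vertices are orthogonal, so this matrix is zero. The map is thus a submersion at the simplex. This proves the case $k=d+1$, and convolution gives the other cases. □

## 4.1 The Smallest Error

**Proposition 4.2.** *W.h.p. there is an $n\in\mathbb N_0^N$ with $|n|=m$ and*
$$\|E_y(n)\|\le\exp(-\hat s/p+\log^6N).$$

*Proof.* Fix a multiple $k$ of $d+1$ with $\gamma(k-r)>2dr+2$, and put $w=\lceil\log^4N\rceil$. Take $\mathcal M$ from Lemma 3.6 with $m'=m-kw$. Let $\varepsilon=|\mathcal M|^{-1/p}$, and let $G\subset\mathrm{Sym}_0$ be the union of the balls of radius $\varepsilon$ around the points $-E_y(n)$, $n\in\mathcal M$. We first show that $G$ is not too small, and then hit it with the reserved data.

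Suppose that $n,n'\in\mathcal M$ differ in at least $r$ coordinates. Given $z$, Lemma 4.1(i) shows that their balls intersect with probability at most $CN^{2dr}\varepsilon^p$. For each $n$, at most $(N(m+1))^r\le N^{2dr}$ vectors $n'$ differ from it in fewer than $r$ coordinates.

By Markov's inequality, w.h.p. there are at most $N^{2dr+1/2}|\mathcal M|$ ordered pairs of intersecting balls. Apply the Cauchy–Schwarz inequality to the sum of the indicator functions of the balls, whose integral is a constant. This gives
$$\operatorname{vol}(G)\ge N^{-2dr-1}.$$
By (4.1), $G$ lies in a ball of radius $CR=o(w)$ around $0$.

Now condition on $(y_j,z_j)_{j\le N'}$. For each $k$-element set $\mathcal I$ of reserved indices put
$$X_{\mathcal I}=w\sum_{j\in\mathcal I}\Big(y_jy_j^T-\frac1dI\Big).$$
By Lemma 4.1(ii),
$$P_G:=\mathbb P(X_{\mathcal I}\in G)\ge cw^{-p}\operatorname{vol}(G)\ge N^{-2dr-2}.$$
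Let $Z$ be the number of sets $\mathcal I$ with $X_{\mathcal I}\in G$. There are three kinds of pairs $\mathcal I,\mathcal I'$.

- Disjoint sets give independent events.
- Intersecting pairs with $|\mathcal I'\setminus\mathcal I|\ge r$ form a fraction $O(1/L)$ of all pairs. By Lemma 4.1(i), their joint probability is at most $P_G\cdot Cw^{-p}\operatorname{vol}(G)\le CP_G^2$.
- The remaining pairs form a fraction $O(L^{r-k})$, and their joint probability is at most $P_G$.

Hence
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac CL+\frac{CL^{r-k}}{P_G}\to0 .$$
So w.h.p. some $n\in\mathcal M$ and some $\mathcal I$ satisfy $\|E_y(n)+X_{\mathcal I}\|\le\varepsilon$. Extend $n$ by $n_j=w$ for $j\in\mathcal I$ and by zero at the other reserved indices. Then $|n|=m$, and Lemma 3.6 gives the stated bound on $\varepsilon$. □

**Proposition 4.3.** *(i) W.h.p., every $n\in\mathbb N_0^N$ with $|n|=m$ satisfies*
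$$\|E_y(n)\|>\exp(-\hat s/p-N^{2\gamma}).$$

*(ii) Let $\mathcal B\subset\mathbb N_0^N$ be determined by $z$, with $Q(\mathcal B)\le e^{-N^{2\gamma}}$ w.h.p. Then w.h.p. every $n\in\mathcal B$ with $|n|=m$ satisfies*
$$\|E_y(n)\|>\exp(-\hat s/p+N^\gamma).$$

*Proof.* In (i) put $\mathcal B=\mathbb N_0^N$. In both cases let $\delta$ be the stated threshold. Since $s>0$, we have $\delta\le e^{-cN}$ w.h.p.

There are at most $N^{2dr}$ vectors with $|n|=m$ and fewer than $r$ nonzero entries. For such a vector, fix all data except one $y_j$ with $n_j\ge1$. The inequality $\|E_y(n)\|\le e^{-cN}$ confines $y_j$ to two caps of radius $2e^{-cN}$. A union bound excludes all these vectors.

If $|n|=m$ and $\|E_y(n)\|\le\delta$, then $\|W(n)\|=\|E_z(n)\|\le2$ by (4.1). By (3.3), the set $\mathcal B$ contains at most $CN^Le^{\hat s}Q(\mathcal B)$ vectors with $|n|=m$ and $\|E_z(n)\|\le2$. For each of them with at least $r$ nonzero entries, Lemma 4.1(i) gives
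$$\mathbb P\big(\|E_y(n)\|\le\delta\mid z\big)\le CN^{2dr}\delta^p .$$
The sum of these probabilities is at most $e^{CN^\gamma\log N}e^{\hat s}\delta^pQ(\mathcal B)$, which tends to zero in both cases. □

## 4.2 Proof of Theorem 2.3

Let $\Theta$ have occupation numbers $n$, and let $y_{j(\ell)}$ be the data vector assigned to $\theta_\ell$. Put $E=\sum_\ell\theta_\ell\theta_\ell^T-\frac mdI$, so that $\mathrm{TFP}(\Theta)-m^2/d=\|E\|^2$. The Cauchy–Schwarz inequality gives
$$\|E_y(n)\|\le\|E\|+2\sum_\ell\|\theta_\ell-y_{j(\ell)}\|\le\sqrt{(1+4m/\alpha)\,\mathrm F_\alpha(\Theta,Y)}.\tag{4.2}$$
On the other hand, placing the prototypes on data vectors shows that
$$\min\mathrm F_\alpha\le\min_{|n|=m}\|E_y(n)\|^2 .\tag{4.3}$$

*Proof of (i).* By (A), the factor $1+4m/\alpha$ is at most polynomial in $N$. The claim follows from (4.2), (4.3), Propositions 4.2 and 4.3(i), and $\hat s/N\to s$.

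Moreover, by (4.2), (4.3) and Proposition 4.2, w.h.p. every minimizer satisfies $\|E_y(n)\|\le\exp(-\hat s/p+N^\gamma)$. Proposition 4.3(ii) therefore gives the following transfer principle.

**(T)** *If $\mathcal B$ is determined by $z$ and $Q(\mathcal B)\le e^{-N^{2\gamma}}$ w.h.p., then w.h.p. no global minimizer has its occupation vector in $\mathcal B$.*

*Proof of (ii).* Under $Q$, Hoeffding's inequality shows that
$$\Big|\sum_jg(z_j)\big(\mathbf 1_{\{n_j=k\}}-(1-q_j)q_j^k\big)\Big|\le N^{2/3}$$
except with probability $2e^{-cN^{1/3}}$. Since $2\gamma<1/3$, (T) extends this bound to all minimizers w.h.p. By Lemma 3.2, $\max_j|q_j-q(z_j)|\to0$. Also $\max_j|g(y_j)-g(z_j)|\to0$. The law of large numbers now gives (ii).

*Proof of (iii).* Suppose first that $g$ vanishes on $\{B[y]\le\delta\}$ for some $\delta>0$. Then only indices with $e_j\ge\delta/2$ contribute to $\sum_jn_jg(z_j)$, and their geometric variables have uniformly exponential tails. Using Bernstein's inequality in place of Hoeffding's, the preceding argument gives
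$$\frac1N\sum_jn_j\,g(y_j)\to\int g(y)\,\beta(B[y])\,d\mu .\tag{4.4}$$

Next we bound the mass at low energies outside $J_0$. For $t=2^it_0\le1$ let $\mathcal J_t=\{j:t<e_j\le2t\}$. Under $Q$, the variable $e_jn_j$ is stochastically dominated by a standard exponential variable, so $\mathbb E\,e^{e_jn_j/2}\le2$. Thus
$$Q\Big(\sum_{j\in\mathcal J_t}e_jn_j>2|\mathcal J_t|+N^{3\gamma}\Big)\le e^{-N^{3\gamma}/2}.$$
There are $O(\log N)$ values of $t$, so (T) applies to the union of these events. Together with (3.2), it shows that w.h.p. every minimizer satisfies, for $t_0<\delta\le1$,
$$\frac1N\sum_{t_0<e_j\le\delta}n_j\le\sum_{t=2^it_0\le\delta}\Big(C\sqrt{t+h^2}+\frac{3N^{3\gamma}}{Nt}\Big)\le C\big(\sqrt\delta+h\log N+N^{-\gamma}\big).\tag{4.5}$$

For general $g$, take a continuous cutoff with values in $[0,1]$ that vanishes on $\{B[y]\le\delta\}$ and equals one on $\{B[y]\ge2\delta\}$. Apply (4.4) to $g$ times the cutoff, which vanishes at the points with index in $J_0$. Apply (4.5) with $3\delta$ to the remainder. Letting $N\to\infty$ and then $\delta\to0$ proves the first limit in (iii) with $J_0$ in place of $J$.

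We also have
$$\frac1N\sum_jn_j\,y_jy_j^T=\frac m{Nd}I+\frac1NE_y(n)\to\frac\kappa dI .$$
Subtracting the first limit, applied to the entries of $yy^T$, gives the second limit for $J_0$.

The measure $\beta(B[y])\,d\mu$ has no atoms, so the first limit implies $\max_{j\notin J_0}n_j=o(N)$. By Lemma 3.3, $|J_0|\le K$. If $j\in J_0\setminus J$, then $J\setminus J_0$ is nonempty and $n_j$ is bounded by an occupation number from that set. Hence all of the at most $2K$ indices in the symmetric difference of $J$ and $J_0$ have $n_j=o(N)$. We may therefore replace $J_0$ by $J$.

*Proof of (iv).* By (i) and (A), w.h.p. both $\|E\|/\alpha$ and $\max_\ell\|\theta_\ell-y_{j(\ell)}\|$ are at most $e^{-cN}$. A global minimizer of (1.1) also minimizes the smooth function obtained by freezing the assignments $j(\ell)$. Its Lagrange condition reads
$$y_{j(\ell)}-\frac2\alpha E\theta_\ell=\lambda_\ell\theta_\ell .$$
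Taking the inner product with $\theta_\ell$ shows that $\lambda_\ell>0$. Thus every prototype assigned to $y_j$ is a fixed point of the same map
$$\theta\mapsto\frac{y_j-2\alpha^{-1}E\theta}{\|y_j-2\alpha^{-1}E\theta\|}.$$
Since $\|E\|/\alpha\le e^{-cN}$, this map is a contraction of the sphere. Its fixed point is unique, which completes the proof. □

**Remark 4.4.** Parts (i)–(iii) also hold for the most frame-like subfamily of the data, that is, for the minimizers of $\mathrm{TFP}-m^2/d$ over $Y^m$. This is the problem that describes the limit $\alpha\to\infty$ in [Spri 13]. In this case $E=E_y(n)$, and the proof above applies with $4m/\alpha$ replaced by $0$. △

# Chapter 5. Discussion and Outlook

Under (A), the regularization parameter has no influence on the limit distribution of the optimal prototypes. The frame potential enforces the tightness constraint with exponential accuracy. Subject to that constraint, the minimizer behaves like a typical multiset of data vectors. The data law enters through the number of available multisets, and a condensate forms when the tightness constraint is most often met by repeating a few data vectors many times.

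Several questions are not settled here.

**(Q1)** We have assumed that $m$ is proportional to $N$. What is the limit distribution for $m=o(N)$? Formally, the Bose–Einstein density becomes a Bingham-type tilt $f(y)e^{-B[y]}$, but we have not proved this.

**(Q2)** How is the condensate divided among its at most $K$ points? We do not claim that either value of $K$ in Theorem 2.3 is optimal.

**(Q3)** Our results concern global minimizers, whose objective values are exponentially small. The experiments in [Spri 13] use a local optimizer. Do the configurations found by such algorithms also collapse?

# Bibliography

[Alts 26] D. J. Altschuler, R. Ascoli and W. Perkins. "Satisfiability and freezing in random integer programs". arXiv:2610.14085, 2026.

[Ball 26] S. A. Ballas, F. Karabatman and T. Needham. "Geometric Perspective on Concentration Phenomena in Frame Theory". arXiv:2605.03867, 2026.

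[Barv 10] A. Barvinok and J. A. Hartigan. "Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes". *Advances in Applied Mathematics*, Vol. 45, pp. 252–289, 2010.

[Becc 22] L. Becchetti *et al.* "On the Multidimensional Random Subset Sum Problem". arXiv:2207.13944, 2022.

[Bene 03] J. J. Benedetto and M. Fickus. "Finite Normalized Tight Frames". *Advances in Computational Mathematics*, Vol. 18, pp. 357–385, 2003.

[Chat 14] S. Chatterjee and P. Diaconis. "Fluctuations of the Bose–Einstein condensate". *Journal of Physics A*, Vol. 47, 085201, 2014.

[Chen 15] X. Chen, G. Kutyniok, K. A. Okoudjou, F. Philipp and R. Wang. "Measures of scalability". *IEEE Transactions on Information Theory*, Vol. 61, pp. 4410–4423, 2015.

[Cost 09] K. P. Costello. "Balancing Gaussian vectors". *Israel Journal of Mathematics*, Vol. 172, pp. 145–156, 2009.

[Ditt 20] S. Dittmer, H. Lyu and I. Pak. "Phase transition in random contingency tables with non-uniform margins". *Transactions of the American Mathematical Society*, Vol. 373, pp. 8313–8338, 2020.

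[Ehle 12] M. Ehler. "Random tight frames". *Journal of Fourier Analysis and Applications*, Vol. 18, pp. 1–20, 2012.

[Frad 97] M. Fradelizi. "Sections of convex bodies through their centroid". *Archiv der Mathematik*, Vol. 69, pp. 515–522, 1997.

[Goya 98] V. Goyal, M. Vetterli and N. T. Thao. "Quantized Overcomplete Expansions in $\mathbb R^n$: Analysis, Synthesis and Algorithms". *IEEE Transactions on Information Theory*, Vol. 44, pp. 16–31, 1998.

[Jans 12] S. Janson. "Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation". *Probability Surveys*, Vol. 9, pp. 103–252, 2012.

[Karm 86] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko. "Probabilistic analysis of optimum partitioning". *Journal of Applied Probability*, Vol. 23, pp. 626–645, 1986.

[Luek 98] G. S. Lueker. "Exponentially small bounds on the expected optimum of the partition and subset sum problems". *Random Structures & Algorithms*, Vol. 12, pp. 51–62, 1998.

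[Mert 00] S. Mertens. "Random costs in combinatorial optimization". *Physical Review Letters*, Vol. 84, pp. 1347–1350, 2000.

[Spri 11] T. Springer, K. Ickstadt and J. Stöckler. "Frame potential minimization for clustering short time series". *Advances in Data Analysis and Classification*, Vol. 5, pp. 341–355, 2011.

[Spri 13] T. Springer. *Total Frame Potential and its Applications in Data Clustering*. PhD thesis, Technische Universität Dortmund, 2013.

[Turn 20] P. Turner, R. Meka and P. Rigollet. "Balancing Gaussian vectors in high dimension". In: *Proceedings of the Conference on Learning Theory*, 2020. arXiv:1910.13972.

[Zait 87] A. Yu. Zaitsev. "On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions". *Probability Theory and Related Fields*, Vol. 74, pp. 535–566, 1987.
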